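# Tight Bounds for Contention Resolution with Costly Collisions on a Noisy Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contention resolution, anonymous packets share a slotted channel, and each must eventually be sent alone. Biswas, Chakraborty, and Young proposed charging a known cost $\mathcal C\ge1$ for every collision. They showed that a batch of $n$ packets on a noiseless channel can be delivered at cost $\tilde O(n\sqrt{\mathcal C})$. They left open dynamic arrivals, lower bounds for arbitrary algorithms, and collisions caused by noise.

We treat the three questions together. An adaptive adversary injects $n$ packets and makes $J$ slots noisy, committing to each slot before it sees who sends. Feedback is ternary, every listener hears noise as a collision, and sending into noise counts as a collision. The cost of an execution is the number of noise-free slots with a packet present, plus $\mathcal C$ per collision. For all $n\ge2$, $J\ge0$, and $\mathcal C\ge1$, we prove that the optimal worst-case expected cost is
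$$\Theta\Big(\sqrt{\mathcal C\,n\,(n+J)}\Big).$$

The upper bound is achieved by Noise-Aversion Backoff (NAB), in which each packet monitors every slot and keeps three counters. NAB knows neither $n$ nor $J$ and needs no global clock. The lower bound holds for every algorithm, even if the packets arrive together and know $n$ and $J$.

**Keywords:** Distributed computing, contention resolution, collision cost, jamming.

## 1 Introduction

Contention resolution is usually measured by the number of slots needed to deliver all packets. This measure treats a collision like any other wasted slot. In practice, a failed transmission can cost far more than a slot of silence, and this changes which backoff algorithms perform well [1].

Biswas, Chakraborty, and Young [6] modeled this effect by charging $\mathcal C$ per collision. Their algorithm, Collision-Aversion Backoff (CAB), estimates the size $n$ of a batch and then spreads the batch over about $n\sqrt{\mathcal C}$ slots. They proved a nearly matching lower bound for $\mathcal C=\Omega(n^2)$ and *fair* algorithms, in which all packets use the same sending probability in each slot.

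Their paper ends with three questions. Can the guarantee be extended to packets that arrive over time? Can an unfair algorithm do better, perhaps by electing a leader that schedules the others? And can the cost be controlled when collisions are also caused by outside interference?

Interference changes the problem the most. Without it, the packets should collectively send about once every $\sqrt{\mathcal C}$ slots, a rate they know in advance. With it, the right rate depends on the ratio of traffic to noise. A newly arrived packet knows neither quantity, and it cannot distinguish noise from a real collision. We show that this ignorance costs only a constant factor.

### 1.1 Model and Notation

**Multiple Access Channel.** Time consists of slots $1,2,\dots$, each either *clear* or *noisy*. A packet is *active* from its arrival until it succeeds, and in each of these slots it sends or listens. All active packets receive the same ternary feedback:

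- *empty*, if the slot is clear and nobody sends;
- *success*, if the slot is clear and exactly one packet sends, in which case the sender terminates;
- *garbled*, if the slot is noisy or at least two packets send, in which case all senders fail.

A slot that is not empty is *busy*. A *collision* is a slot in which some packet sends and fails. Packets have no identifiers. They run the same program with independent random bits, and they know $\mathcal C$.

**Adversary.** At the start of each slot, the adversary injects finitely many packets and decides whether the slot is noisy. It is *adaptive*: it sees the entire past. It is not *reactive*: it does not see the random choices for the current slot. Unless stated otherwise, it injects at most $n$ packets and makes at most $J$ slots noisy.

**Metrics.** A slot is *active* if some packet is active in it. Let $T$ be the number of clear active slots. The *makespan* is the total number of active slots, so it is at most $T+J$. We define
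$$\text{cost}=T+\mathcal C\cdot(\text{number of collisions}).$$
Let $K$ be the number of failed transmissions. Every collision contributes at least one to $K$.

**Notation.** We write $\gamma=1/\sqrt{\mathcal C}$. *With high probability* (w.h.p.) means with probability $1-O(n^{-\kappa})$ for any fixed $\kappa\ge1$. Hidden constants may depend on $\kappa$, but never on $n$, $J$, or $\mathcal C$.

### 1.2 Our Results

**Theorem 1.** *Let $\mathcal C\ge1$. Against any adaptive, non-reactive adversary with at most $n$ packets and $J$ noisy slots, NAB delivers every packet with probability 1. Moreover:*

*(a) $E[T]$ and $\mathcal C\cdot E[K]$ are both $O(\sqrt{\mathcal C n(n+J)})$.*

*(b) W.h.p., $T=O(\sqrt{\mathcal C n(n+J)})$ and $K=O(\sqrt{n(n+J)/\mathcal C}+\log n)$.*

*For an adversary without budgets, (a) holds up to any stopping time, with $n$ and $J$ replaced by the expected numbers of arrivals and of noisy active slots up to that time.*

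Since the theorem bounds $K$, it also applies when every participant in a collision is charged $\mathcal C$.

**Theorem 2.** *Let $n\ge2$, $J\ge0$, and $\mathcal C\ge1$. For every algorithm for anonymous packets with ternary feedback, there is a fixed set of at most $J$ noisy slots on which a batch of $n$ packets has expected cost at least $\frac15\sqrt{\mathcal C n(n+J)}$. This holds even if the packets know $n$ and $J$, share random bits, attach messages to successful transmissions, and keep participating after they succeed.*

For comparison, CAB has makespan $O(n\sqrt{\mathcal C}\log n)$ and expected collision cost $O(n\sqrt{\mathcal C}\log^2n)$ on a noiseless batch, provided that $\mathcal C$ is polynomially bounded in $n$. With $J=0$, Theorem 1 removes the logarithmic factors, the restriction on $\mathcal C$, and the batch assumption. Theorem 2 shows that scheduling by a leader cannot do asymptotically better.

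Two common kinds of noise deserve separate statements.

**Corollary 1 (random noise).** *Suppose that each slot, after its injections, is made noisy independently with probability $\rho/(1+\rho)$. The optimal worst-case expected cost for $n\ge2$ packets is $\Theta(n\sqrt{\mathcal C}+n\mathcal C\rho)$, and NAB attains it without knowing $\rho$.*

**Corollary 2 (bursts).** *Suppose that the adversary's noise consists of at most $B$ runs of consecutive slots, of arbitrary finite lengths. A variant of NAB that does not know $B$ has expected cost $O(\sqrt{\mathcal C n(n+B)}+B)$. This is optimal for $n\ge2$ and $B\le\mathcal Cn$.*

### 1.3 Why This Model of Noise?

The channel is the standard one from work on jamming [2, 3, 10]. We add only that a transmission destroyed by noise costs as much as one destroyed by another packet.

The model leaves much for an algorithm to gain. The first $O(n)$ noisy slots are asymptotically free, and the cost then grows only as $\sqrt J$. The expected number of collisions per packet tends to zero whenever $n+J=o(\mathcal Cn)$.

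Both restrictions on the noise are needed. A reactive adversary can destroy $J$ transmissions and force cost $\mathcal CJ$.

Now suppose instead that noise sounded empty whenever nobody sent. A lone packet with expected cost $O(\sqrt{\mathcal C})$ on a noiseless channel sends within $O(\sqrt{\mathcal C})$ slots with probability at least $1/2$. Making those slots noisy forces expected cost at least $\mathcal C/2$, whereas our bound for these parameters is $O(\mathcal C^{3/4})$. So an algorithm that does not know $J$ must be able to hear the noise.

## 2 Related Work

The closest work is [6], which followed the study of collisions in WiFi by Anderton, Chakraborty, and Young [1]. Biswas and Young later studied *wakeup* with collision costs, first in the static setting [8] and then in the dynamic setting [9]. Their algorithms do not use collision detection, but they seek only one success and assume a noiseless channel. Their lower bounds concern fair or age-based algorithms. Biswas et al. [7] consider a different kind of disruption, in which packets are evicted from a second channel and pay to switch channels.

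Jamming is well understood when collisions have unit cost. Awerbuch, Richa, and Scheideler [2] raise sending probabilities after empty slots and lower them after successes. Bender et al. [3, 4] and Chang, Jin, and Pettie [10] handle adversarial arrivals and jamming in $O(n+J)$ active slots. In our model, these guarantees give only cost $O(\mathcal C(n+J))$. Costs that are sublinear in a jammer's budget are the aim of resource-competitive analysis, as in King et al. [12], where the resource is energy.

For noiseless Poisson traffic, the square-root balance between idle time and collisions is classical in the analysis of carrier sensing [5, Section 4.4].

We borrow three ideas. Multiplicative reactions to channel feedback come from [2, 10]. The shape of our weight function is inspired by the NormalHedge potential of Chaudhuri, Freund, and Hsu [11], which avoids tuning a learning rate. The noiseless part of our lower bound adapts Molle's "helpful genie" argument [13].

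## 3 Technical Overview for Upper Bound

Full proofs appear in Appendix A. This section is informal, and it begins with two approaches that fail.

**Straw Man 1.** Suppose the packets could hold the sum of their sending probabilities at a fixed value $X\le1$. They would need about $n/X$ clear slots, collide with each other about $nX$ times, and send into noise about $JX$ times. The cost would be about
$$n/X+\mathcal C(n+J)X.$$
This is minimized at $X=\sqrt{n/(\mathcal C(n+J))}$, so no fixed $X$ suits every $J$. For example, when $J=n\sqrt{\mathcal C}$, the noiseless choice $X=1/\sqrt{\mathcal C}$ costs $n\mathcal C$, while the optimum is $n\mathcal C^{3/4}$.

**Straw Man 2.** Let each packet adapt to the noise it hears. By the formula above, a lone packet should send with probability about $1/\sqrt{\mathcal Cj}$ after $j$ garbled slots. But if $n$ packets arrive together and then hear $J$ noisy slots, each behaves as though it were alone. Their failed transmissions cost about $n\sqrt{\mathcal CJ}$, which for $J\ge n$ is too large by a factor of $\sqrt n$.

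### 3.1 Our Approach

Each packet records what it has heard since its arrival:

- $x$ is $\gamma$ times the number of empty slots;
- $b$ is one plus the number of busy slots;
- $s$ is the number of successes.

Its *weight* is
$$w(x,b,s)=4^{-s}\big(e^{z}-1\big)^2,\qquad\text{where } z=z(x,b)=\frac{x^2}{x+b}.$$
Its *rate* $q$ is the weight it would gain from one more empty slot. It sends with probability $1-e^{-q}$.

**Motivating the Exponent.** While the weight is bounded, $z=O(s+1)$, and so $x=O(\sqrt{b(s+1)})$. The packet has therefore waited through $O(\sqrt{\mathcal Cb(s+1)})$ empty slots. This is our budget for the traffic and noise that it has witnessed.

The exponent also satisfies $(\partial z/\partial x)^2\le4\,|\partial z/\partial b|$. The rate is governed by the first derivative, and the weight lost in a busy slot by the second. So whenever the adversary aims noise at a high rate, it destroys weight in proportion to the *square* of that rate.

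**Motivating the Slow Start.** A new packet has weight zero, and its weight initially grows like $x^4/b^2$. Thus an arrival never raises the total weight. If a large batch meets noise immediately, its rates decay like $1/b^2$, which is summable. This repairs Straw Man 2.

### 3.2 Our Algorithm and Overview of Analysis

```
Noise-Aversion Backoff (run by each packet from its arrival)

1  x ← 0;  b ← 1;  s ← 0
2  in every slot:
3      q ← w(x + γ, b, s) − w(x, b, s)
4      send with probability 1 − exp(−q); otherwise listen
5      if this packet succeeded:        terminate
6      else if the slot was empty:      x ← x + γ
7      else if the slot was a success:  b ← b + 1;  s ← s + 1
8      else:                            b ← b + 1
```

Let $X_t$ be the sum of the rates in slot $t$, which we call the *contention*. The analysis has three steps.

**The Total Weight Stays Small.** A clear slot is empty with probability $e^{-X_t}$, and the total weight then rises by exactly $X_t$. It is a success with probability at least $X_te^{-X_t}$, and the total weight then falls by a factor of at least 4. Consequently, the total weight has bounded moments when averaged over successes (Lemma 4).

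**Few Transmissions Fail.** Set aside the packets that have not yet heard an empty slot, whose rates are summable. For the rest, we charge the squared contention of each busy slot to the weight it destroys. These squares sum to $O(n/\mathcal C)$ in expectation. By Cauchy–Schwarz, any $J$ noisy slots then contain total contention $O(\sqrt{nJ/\mathcal C})$ from these packets (Lemma 5). The value of $J$ enters only here, which is why NAB need not know it.

**Few Slots Are Empty.** We cover the active slots by packet lifetimes, using each slot at most twice, and add up the waiting bounds of these packets (Lemma 6).

## 4 Technical Overview for Lower Bound

We prove the terms $n\sqrt{\mathcal C}$ and $\sqrt{\mathcal CnJ}$ separately in Appendix B.

**When Noise Is Light.** A collision makes its participants different from the other packets, so a general algorithm need not remain fair. We restore symmetry by revealing the random bits of at most two senders per slot. The unrevealed packets stay independent and identically distributed.

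If some unrevealed packet sends with probability $a$, then two do so with probability $\Omega(a^2)$. The slot has expected cost $1+\Omega(\mathcal Ca^2)=\Omega(a\sqrt{\mathcal C})$, and it reveals at most $2a$ packets in expectation. Every packet is eventually revealed, so the total cost is $\Omega(n\sqrt{\mathcal C})$.

**When Noise Is Heavy.** The adversary makes each slot noisy at odds $\rho:1$ until its budget runs out. Waiting out the noise takes about $J/\rho$ clear slots. Sending through it causes about $\rho$ collisions per success. The choice $\rho=\sqrt{J/(\mathcal Cn)}$ makes both options, and every mixture of them, cost at least $\sqrt{\mathcal CnJ}$.

## 5 Conclusion and Future Work

We determined, up to a constant factor, the optimal expected cost of contention resolution with ternary feedback, adversarial arrivals, and audible non-reactive noise.

Several questions remain. What is the optimal cost when different packets hear different noise? Corollary 2 exploits one simple pattern in the noise; can an algorithm compete with the best of many noise predictors? Finally, we have not optimized constants, and it would be interesting to find the exact price of not knowing $J$.

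# Appendix

## A Analysis for Our Upper Bound

### A.1 Preliminaries

Probabilities concerning a single slot are conditional on the past and on the adversary's choices for that slot. We write $n_\tau$ and $J_\tau$ for the numbers of arrivals and of noisy active slots in slots $1,\dots,\tau$.

We use two standard facts about a nonnegative supermartingale that starts at 1. Its expectation at a bounded stopping time is at most 1. The probability that it ever exceeds $e^L$ is at most $e^{-L}$ (Ville's inequality).

Let $\varphi(z)=(e^z-1)^2$, so that $\varphi'=2\varphi+2\sqrt\varphi$. For a packet in state $(x,b,s)$, with weight $w$ and rate $q$, define
$$d=w(x,b,s)-w(x,b+1,s),\qquad g=4^{-s}\varphi'(z)=2w+2\cdot2^{-s}\sqrt w. \tag{1}$$
Since $z$ increases with $x$ and does not increase with $b$, both $q$ and $d$ are nonnegative.

**Lemma 1.** *Every state of a packet satisfies the following.*

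*(a) If $x=0$, then $q\le3\gamma^4/b^2$.*

*(b) If $x>0$, then $q=O(w)$ and $q^2=O(\gamma^2gd)$.*

*(c) $x\le z+\sqrt{bz}$ and $z\le s+1+w$.*

*Proof.* (a) We have $z(\gamma,b)\le\gamma^2/b\le1$. On $[0,1]$, $\varphi(u)\le(e-1)^2u^2\le3u^2$.

(b) Here $x\ge\gamma$. Put
$$\lambda=\frac{x}{x+b},\qquad z^+=z(x+\gamma,b),\qquad z^-=z(x,b+1).$$
We have $\partial z/\partial x=\lambda(2-\lambda)\le\min\{1,2\lambda\}$. Since $x+\gamma\le2x$, the value of $\lambda$ at most doubles between $x$ and $x+\gamma$. Hence
$$z^+-z\le\min\{1,4\gamma\lambda\},\qquad z^+\le4z.$$
Since $x+b\ge1$, we also have
$$z-z^-=\frac{x^2}{(x+b)(x+b+1)}\in[\lambda^2/2,\,1],\qquad z^-\ge z/2.$$

The identity $e^u-1=u\int_0^1e^{ur}dr$ gives
$$\frac{e^{z^+}-1}{e^{z^-}-1}\le\frac{z^+}{z^-}\,e^{z^+-z^-}\le8e^2.$$
So $\varphi$ and $\varphi'$ each vary by at most a constant factor on $[z^-,z^+]$. This gives $q\le4^{-s}\varphi(z^+)=O(w)$. By the mean value theorem, it also gives $q=O(\gamma\lambda g)$ and $d=\Omega(\lambda^2g)$. Therefore $q^2=O(\gamma^2gd)$.

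(c) The first inequality follows from $x(x-z)=bz$. For the second, $e^z=1+2^s\sqrt w\le2^s(1+\sqrt w)$, so $z\le s+\sqrt w\le s+1+w$. ∎

Write $X_t=Y_t+Z_t$, where $Y_t$ is the total rate of the packets with $x=0$ and $Z_t$ is the total rate of the others.

**Lemma 2.** *For every $\tau$, $\sum_{t\le\tau}Y_t\le5\gamma^4n_\tau$.*

*Proof.* While a packet has $x=0$, it has a different value of $b$ in each slot. By Lemma 1(a), it contributes at most $3\gamma^4\sum_{b\ge1}b^{-2}<5\gamma^4$. ∎

Let $\sigma_t$ be the probability of a success in slot $t$. If the slot is clear and the rates are $q_i$, then
$$\Pr(\text{empty})=e^{-X_t},\qquad\sigma_t=e^{-X_t}\sum_i(e^{q_i}-1)\ge X_te^{-X_t}. \tag{2}$$

### A.2 Analysis of the Total Weight

Let $\Phi_t$ be the total weight at the start of slot $t$. We compare it with a process that ignores the losses caused by noise. Set $F_1=0$ and
$$F_{t+1}=\begin{cases}F_t+X_t&\text{if slot $t$ is empty,}\\ F_t/4&\text{if slot $t$ is a success,}\\ F_t&\text{if slot $t$ is garbled.}\end{cases}$$

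**Lemma 3.** *For every $t$, $\Phi_t\le F_t$ and $Z_t=O(F_t)$.*

*Proof.* An arriving packet has weight zero. An empty slot adds exactly $X_t$ to $\Phi$. A success divides each remaining weight by at least 4, and a garbled slot increases no weight. The first claim follows by induction. The second then follows from Lemma 1(b). ∎

For an integer $k\ge2$, define
$$R^{(k)}_\tau=F_{\tau+1}^k+\sum_{t\le\tau,\ t\text{ a success}}F_t^k,\qquad\text{and let } R_\tau=R_\tau^{(3)}.$$

**Lemma 4.** *For each integer $k\ge2$ there is a constant $c_k$ such that every clear slot satisfies*
$$e^{-X_t}\big((F_t+X_t)^k-F_t^k\big)\le\tfrac14\sigma_tF_t^k+c_k(\sigma_t+Y_t). \tag{3}$$
*Moreover, $E[R_\tau^{(k)}]\le12c_kE[n_\tau]$ for every bounded stopping time $\tau$.*

*Proof.* We drop the subscript $t$ and let constants depend on $k$. By Lemma 3, $F+X=O(F+Y)$. So the left side of (3) is at most
$$kXe^{-X}(F+X)^{k-1}\le c\,Xe^{-X}\big(F^{k-1}+Y^{k-1}\big)$$
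for some constant $c$. For the first term, use $Xe^{-X}\le\sigma$ from (2), together with $cF^{k-1}\le F^k/4+c(4c)^{k-1}$. For the second, $Y\le X$ gives $Xe^{-X}Y^{k-1}\le YX^{k-1}e^{-X}=O(Y)$. This proves (3).

A success reduces $F^k$ by at least $\frac34F^k$. Hence the expected change in $F^k$ in a clear slot is at most
$$-\tfrac12\sigma F^k+c_k(\sigma+Y).$$
The same bound holds in a noisy slot, where $\sigma=0$ and $F$ does not change.

Each $F_t^k$ is integrable, because the $k$-th moment of each upward step is at most $\sup_{X\ge0}X^ke^{-X}$. We may therefore sum over $t\le\tau$. There are at most $n_\tau$ successes, and $\sum_{t\le\tau} Y_t\le5n_\tau$ by Lemma 2. Thus
$$E[F_{\tau+1}^k]+\tfrac12E\Big[\sum_{t\le\tau,\ t\text{ a success}}F_t^k\Big]\le6c_kE[n_\tau].\qquad∎$$

### A.3 Analysis of Busy and Empty Slots

The two lemmas in this section hold for every execution and every $\tau$. Both are trivial if $n_\tau=0$, so assume $n_\tau\ge1$.

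Cut the slots $1,\dots,\tau$ after every success, and call the pieces *epochs*. The final epoch contains no success and may contain no slots. There are at most $n_\tau+1\le2n_\tau$ epochs.

The *peak* $\hat F$ of an epoch that ends with a success in slot $t$ is $F_t$. The peak of the final epoch is $F_{\tau+1}$. Every slot $t$ of an epoch has $F_t\le\hat F$, and $R_\tau$ is the sum of $\hat F^3$ over all epochs.

**Lemma 5.** *For any set $\mathcal S$ of busy slots among $1,\dots,\tau$,*
$$\sum_{t\in\mathcal S}X_t\le5\gamma^4n_\tau+O\Big(\gamma\sqrt{|\mathcal S|\,(n_\tau+R_\tau)}\Big).$$

*Proof.* Let $G_t$ and $D_t$ be the sums of $g$ and of $d$ over the packets active in slot $t$. By Lemma 1(b) and Cauchy–Schwarz,
$$Z_t^2=O(\gamma^2G_tD_t). \tag{4}$$

Fix an epoch. A packet has the same value of $s$ in all of its slots in this epoch. Let $A$ be the sum of $4^{-s}$ over the packets that are active at some time in the epoch. By (1), Cauchy–Schwarz, and Lemma 3, every slot of the epoch satisfies
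$$G_t\le2\Phi_t+2\sqrt{A\Phi_t}\le2\hat F+2\sqrt{A\hat F}. \tag{5}$$

We claim that the busy slots of the epoch satisfy
$$\sum_tD_t\le\hat F. \tag{6}$$
The gap $F-\Phi$ is nonnegative at the start of the epoch. Arrivals and empty slots leave it unchanged, and a garbled slot $t$ increases it by exactly $D_t$. In the final epoch, the sum in (6) is therefore at most $F_{\tau+1}-\Phi_{\tau+1}\le\hat F$. If the epoch ends with a success in slot $u$, its garbled slots contribute at most $F_u-\Phi_u$, and slot $u$ contributes $D_u\le\Phi_u$. This proves (6).

By (4), (5), and (6), the busy slots of the epoch satisfy
$$\sum_tZ_t^2=O\big(\gamma^2(\hat F^2+A^{1/2}\hat F^{3/2})\big)=O\big(\gamma^2(1+A+\hat F^3)\big).$$

A packet contributes $1,\frac14,\frac1{16},\dots$ to $A$ in its successive epochs, so the values of $A$ sum to at most $\frac43n_\tau$. Summing over the epochs gives
$$\sum_{t\le\tau,\ t\text{ busy}}Z_t^2=O\big(\gamma^2(n_\tau+R_\tau)\big).$$
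Finally, apply Cauchy–Schwarz to $\sum_{t\in\mathcal S}Z_t$ and Lemma 2 to $\sum_{t\in\mathcal S}Y_t$. ∎

**Lemma 6.** *Let $I$ and $N$ be the numbers of empty active slots and of busy active slots among $1,\dots,\tau$. Then*
$$\gamma I=O\Big(n_\tau+R_\tau+\sqrt{(n_\tau+N)(n_\tau+R_\tau)}\Big).$$

*Proof.* Each packet's lifetime, truncated at $\tau$, is an interval of slots. Choose an inclusion-minimal set of packets whose intervals cover all active slots. No slot lies in three chosen intervals, since one of the three would be contained in the union of the other two. Also, no two chosen intervals end in the same slot.

Read the state of each chosen packet at the start of its successful slot, or after slot $\tau$ if it is still active then. At most one chosen packet is of the second kind. By Lemma 3, the weights we read are bounded by the peaks of distinct epochs. Using $\hat F\le1+\hat F^3$, and summing over the chosen packets, we get
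$$\sum w\le2n_\tau+R_\tau,\qquad\sum s\le2n_\tau,\qquad\sum b\le n_\tau+2N.$$
Lemma 1(c) now gives $\sum z=O(n_\tau+R_\tau)$.

Every empty active slot is counted by some chosen packet. So Lemma 1(c) and Cauchy–Schwarz give
$$\gamma I\le\sum x\le\sum z+\sqrt{\textstyle\sum b\cdot\sum z}.\qquad∎$$

### A.4 Analysis of Failed Transmissions

Up to any given time, let $K_0$ and $K_1$ be the numbers of failed transmissions in clear and in noisy slots, respectively. Let $H_0$ be the sum of $X_t$ over clear busy slots, and let $H_1$ be the sum of $X_t$ over noisy active slots.

**Lemma 7.** *For $j\in\{0,1\}$, the process $\exp(K_j-7H_j)$ is a supermartingale.*

*Proof.* Fix a slot with contention $X$. Let $p_i\le q_i$ be the sending probabilities, and let $M$ be the number of senders. Then
$$E[e^M]=\prod_i\big(1+(e-1)p_i\big)\le e^{2X},$$
which settles the case of a noisy slot.

In a clear slot, the process for $j=0$ is multiplied by a factor whose expectation is
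$$e^{-X}+e^{-7X}\big(\Pr(M=1)+E[e^M\mathbf 1_{M\ge2}]\big). \tag{7}$$
A union bound over pairs of senders gives
$$E[e^M\mathbf 1_{M\ge2}]\le\sum_{i<i'}p_ip_{i'}\,e^2e^{2X}\le4X^2e^{2X}\le(e^{7X}-1)(1-e^{-X}).$$
The last step uses $e^{7X}-1\ge4Xe^{3X}$ and $1-e^{-X}\ge Xe^{-X}$. Since $\Pr(M=1)\le1-e^{-X}$, the expression (7) is at most 1. ∎

### A.5 Analysis of Noise-Aversion Backoff

**Proof of Theorem 1(a).** Let $\tau$ be a bounded stopping time, and put $\bar n=E[n_\tau]$ and $\bar J=E[J_\tau]$. We may assume $\bar n<\infty$. Then $K_0$ and $K_1$ are integrable, since each is at most $\tau n_\tau$. Lemma 7 and Jensen's inequality give $E[K_j]\le7E[H_j]$. Lemma 4 gives $E[R_\tau]=O(\bar n)$.

There are at most $n_\tau+K_0$ clear busy slots. Apply Lemma 5 to them, and take expectations using Cauchy–Schwarz:
$$E[K_0]=O\Big(\gamma^4\bar n+\gamma\sqrt{(\bar n+E[K_0])\,\bar n}\Big).$$
Since $\gamma\le1$, solving this inequality gives $E[K_0]=O(\gamma\bar n)$. Applying Lemma 5 to the noisy active slots gives
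$$E[K_1]=O\big(\gamma^4\bar n+\gamma\sqrt{\bar J\bar n}\big).$$
Together, these show that $\mathcal C\,E[K]=O(\sqrt{\mathcal C\bar n(\bar n+\bar J)})$.

Next, $N\le n_\tau+K_0+J_\tau$. Lemma 6 and Cauchy–Schwarz therefore give $\gamma E[I]=O(\sqrt{\bar n(\bar n+\bar J)})$. Since $T\le I+n_\tau+K_0$, the bound on $E[T]$ follows.

Monotone convergence extends both bounds to unbounded stopping times, including $\tau=\infty$. If the adversary's budgets are finite, then there are almost surely finitely many active slots, so every packet succeeds. ∎

For part (b), we need a tail bound on $R_\tau$.

**Lemma 8.** *If at most $n$ packets arrive, then w.h.p. $R_\tau=O(n)$ for all $\tau$ simultaneously.*

*Proof.* Let $m=n^{1/8}$. Apply Lemma 4 with $k=\lceil8(\kappa+1)\rceil$ at the first $\tau$ with $F_{\tau+1}>m$, capped at an arbitrary horizon. By Markov's inequality, $F$ ever exceeds $m$ with probability $O(n/m^k)=O(n^{-\kappa})$.

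Put $c'=c_3+1$. If $\max\{F_t,F_{t+1}\}\le m$, define
$$\delta_t=F_{t+1}^3-F_t^3+\big(\tfrac12F_t^3-c'\big)\mathbf 1[t\text{ is a success}].$$
Otherwise, set $\delta_t=0$.

Consider a clear slot with $F_t\le m$. Setting $\delta_t$ to zero when $F_{t+1}>m$ only discards a positive value, so (3) gives
$$E[\delta_t]\le c_3Y_t-\sigma_t.$$
Also, $|\delta_t|=O(m^3)$, and (3) gives $E|\delta_t|=O(m^3)(\sigma_t+Y_t)$. We can therefore fix $\theta=\Theta(m^{-6})$ such that $\theta|\delta_t|\le1$ and $\theta E[\delta_t^2]\le\sigma_t+Y_t$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$E[e^{\theta\delta_t}]\le1+\theta(c_3Y_t-\sigma_t)+\theta(\sigma_t+Y_t)\le e^{\theta c'Y_t}.$$
In all other slots, $\delta_t=0$. Hence $\exp\big(\theta\sum_{t\le\tau}(\delta_t-c'Y_t)\big)$ is a supermartingale.

By Ville's inequality and Lemma 2, except with probability $e^{-\theta n}=e^{-\Omega(n^{1/4})}$, we have $\sum_{t\le\tau}\delta_t\le(1+5c')n$ for all $\tau$. If $F$ never exceeds $m$, this sum telescopes to at least $R_\tau/2-c'n$. ∎

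**Proof of Theorem 1(b).** By Lemma 7 and Ville's inequality, w.h.p. $K_j\le7H_j+\kappa\ln n$ at all times, for $j=0,1$. Suppose that this event and the event of Lemma 8 both hold. At every time, Lemma 5 gives
$$K_0=O\big(\gamma\sqrt{(n+K_0)n}+\log n\big),\qquad K_1=O\big(\gamma n+\gamma\sqrt{nJ}+\log n\big).$$
The first inequality implies $K_0=O(\gamma n+\log n)$, and the bound on $K$ follows. It also implies $N=O(n+J)$, so Lemma 6 gives the bound on $T$. ∎

### A.6 Random Noise and Bursts

**Proof of Corollary 1.** Up to any fixed time, the expected number of noisy active slots is $\rho E[T]$. By Theorem 1, both $E[T]$ and $\mathcal C\,E[K]$ are
$$O\Big(\sqrt{\mathcal Cn(n+\rho E[T])}\Big).$$
Solving for $E[T]$ and substituting shows that both are $O(n\sqrt{\mathcal C}+n\mathcal C\rho)$. Now let the time tend to infinity. The lower bound follows from Lemmas 9 and 10 below, with $J=\infty$ in the latter. ∎

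**Proof of Corollary 2.** In the variant, a packet *skips* its first slot and every slot that follows a garbled slot. In a skipped slot, it listens but neither sends nor updates its counters.

Delete every slot that follows a garbled slot. Regard each packet as arriving in the first remaining slot after its true arrival slot. The result is an execution of NAB against an adaptive, non-reactive adversary. Each of its noisy slots begins a run, so Theorem 1 applies with $J=B$.

Nobody sends in a deleted slot. Any clear active slot that the reduced execution does not count either follows the end of a run, follows a collision, or contains an arrival. There are at most $B+K+n$ such slots, which gives the upper bound.

Any $B$ noisy slots form at most $B$ runs, and $B\le\sqrt{\mathcal CnB}$ when $B\le\mathcal Cn$. Optimality therefore follows from Theorem 2. ∎

## B Lower Bound

Throughout this appendix, $n\ge2$ packets arrive in slot 1, and cost is counted until all of them have succeeded. The algorithm may use all the additional powers listed in Theorem 2.

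**Lemma 9.** *For any fixed noise pattern with infinitely many clear slots, every algorithm has expected cost at least $\frac13(n-1)\sqrt{2\mathcal C}$.*

*Proof.* Fix the shared random bits. Represent each packet's private randomness by an independent uniform *seed* in $[0,1]$. A packet's action is then a function of its seed and the public history, which includes any delivered messages. This function is the same for all packets.

An observer *exposes* packets by learning their seeds. It also maintains a set $U\subseteq[0,1]$, initially $[0,1]$, with the following invariant:

- the observer knows the public history, and every packet that has succeeded is exposed;
- given all that the observer knows, the unexposed seeds are independent and uniform on $U$.

In a noisy slot, the feedback is predetermined and the observer does nothing.

In a clear slot, let $Q\subseteq U$ be the set of seeds with which an unexposed packet would send. The observer scans $Q$ from left to right until it has met two unexposed seeds or has exhausted $Q$. It exposes the packets it met and deletes the scanned part from $U$.

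All that the observer learns about the other unexposed seeds is that they avoid the scanned part. They therefore remain independent and uniform on the new $U$. The observer can compute the actions of exposed packets, and it now knows whether zero, one, or at least two previously unexposed packets sent. So it knows the feedback and any delivered message. Any successful sender is exposed, and the invariant is preserved.

Consider a clear slot that starts with $m\ge2$ unexposed packets. Let $y$ be the fraction of $U$ occupied by $Q$, and let $a=1-(1-y)^m$ be the probability that one or more of these packets send. By concavity of $j\mapsto1-(1-y)^j$, a fixed group of $j\le m$ of them contains a sender with probability at least $(j/m)a$. Splitting them into two nearly equal groups gives
$$\Pr(\text{collision})\ge\frac{\lfloor m/2\rfloor\lceil m/2\rceil}{m^2}\,a^2\ge\frac29a^2.$$
The expected cost of the slot is thus at least
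$$1+\tfrac29\mathcal Ca^2\ge\tfrac13\sqrt{2\mathcal C}\cdot2a,$$
while the expected number of packets it exposes is at most $2a$.

If the expected total cost is finite, then almost surely every packet succeeds. In that case, slots of this kind expose at least $n-1$ packets. Summing over these slots proves the lemma. ∎

**Lemma 10.** *Let $\rho>0$ and $1\le J\le\infty$. Make each slot noisy independently with probability $\rho/(1+\rho)$ until $J$ noisy slots have occurred. Every algorithm has expected cost at least $\min\{J/\rho,\ \mathcal C\rho n\}$.*

*Proof.* Stop the execution when all packets have succeeded or $J$ noisy slots have occurred. Define
$$V=\frac{\text{number of noisy slots so far}}{\rho}+\mathcal C\rho\cdot(\text{number of successes so far}).$$
The final value of $V$ is almost surely at least $\min\{J/\rho,\mathcal C\rho n\}$. (If the execution never stops, then $V\to\infty$ almost surely.)

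Fix a slot reached before the execution stops, and let $a$ be the probability, given the past, that some packet sends. The noise in this slot is independent of who sends. So the slot is clear with probability $1/(1+\rho)$, and it is a collision with probability at least $a\rho/(1+\rho)$. Its expected cost is therefore at least
$$\frac{1+\mathcal C\rho a}{1+\rho}.$$
A success has probability at most $a/(1+\rho)$, so the expected increase in $V$ is at most the same quantity. Summing over the slots proves the lemma. ∎

**Proof of Theorem 2.** If $J\ge1$, use the random noise of Lemma 10 with $\rho=\sqrt{J/(\mathcal Cn)}$. If $J=0$, use no noise. Let $v$ be the resulting expected cost.

We have $v^2\ge\mathcal CnJ$, by Lemma 10 if $J\ge1$ and trivially otherwise. Lemma 9 applies to every realization of the noise, and $n-1\ge n/2$, so $v^2\ge\mathcal Cn^2/18$. Hence
$$19v^2\ge\mathcal Cn(n+J),$$
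and so $v\ge\frac15\sqrt{\mathcal Cn(n+J)}$. By averaging, some fixed set of at most $J$ noisy slots forces expected cost at least $\frac15\sqrt{\mathcal Cn(n+J)}$. ∎
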